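# SHARED DIRECTIONS GOVERN SUFFICIENT DIMENSION REDUCTION FOR HIGH-DIMENSIONAL CENSORED DATA

Claude

*Autonomous unpublished manuscript*

Double slicing estimates the joint central subspace of a survival time $T$ and a censoring time $C$ at the sparse parametric rate, whatever the link functions. General methods for extracting the central subspace of $T$ itself require smooth links and shrinking bandwidths. We ask whether this is necessary. For Gaussian covariates, the answer depends on the dimension $k$ of the intersection of the central subspaces of $T$ and $C$. If $k=0$, both subspaces can be estimated at the minimax rate $\sqrt{q\log p/n}$, uniformly over links that are merely measurable, where $q$ of the $p$ covariates are active. The marginal survival function is then root-$n$ estimable when $q\log p=O(\sqrt n)$. The estimator adapts the shape of a Kaplan–Meier kernel and never shrinks its bandwidth. If $k\ge1$ and censoring has a direction of its own, no uniformly consistent estimator of the survival subspace exists. For Lipschitz links its minimax rate is then $\sqrt{q\log p/n}+n^{-2/(k+1)}$, up to a factor $\sqrt{\log n}$ in the second term when $k\ge4$.

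*Key words and phrases.* Central subspace, censored data, double slicing, Kaplan–Meier estimator, minimax rate.

## 1. Introduction.

We observe $n$ independent copies of $(X,Y,\delta)$, where $X\in\mathbb R^p$, $Y=\min(T,C)$, $\delta=1(T\le C)$ and $T\perp\!\!\!\perp C\mid X$. Let $\mathcal S_T$ and $\mathcal S_C$ be the central subspaces of $T\mid X$ and $C\mid X$, with dimensions $d\ge1$ and $d_c\ge1$. Thus
$$Q(t\mid x)=P(T>t\mid X=x)\quad\text{and}\quad S(t\mid x)=P(C>t\mid X=x)$$
depend on $x$ only through its projections on $\mathcal S_T$ and $\mathcal S_C$, respectively. The central subspace of $(T,C)\mid X$ is $\mathcal S_1=\mathcal S_T+\mathcal S_C$. It has dimension $d_1$ and at most $q$ active variables.

Ding, Qian and Wang (2020) estimate $\mathcal S_T$ in two steps. The first finds $\mathcal S_1$ by slicing on $Y$ and $\delta$. It needs no smoothness, and for bounded $q$ its error is of order $\{\log(p\vee n)/n\}^{1/2}$. The second removes the censoring directions with local Kaplan–Meier weights. It needs Lipschitz links, and the exponent in its error bound drops to $1/(2+d_1)$.

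Without censoring, sliced inverse regression (Li (1991)) needs no smoothness of the link. So it is natural to ask: *must smoothness be paid to pass from $\mathcal S_1$ to the smaller space $\mathcal S_T$, and if so, in how many dimensions?*

We show that the relevant dimension is
$$k=\dim(\mathcal S_T\cap\mathcal S_C)=d+d_c-d_1 .$$
Put $r_n=\sqrt{q\log p/n}$, with $p\ge2$. Under the conditions of Section 4, the minimax rates for $\mathcal S_T$ are as follows.

| Geometry | Measurable links | Lipschitz links |
|---|---|---|
| $k=0$ | $r_n$ | $r_n$ |
| $0<k<d_c$ | $1$ | $r_n+n^{-2/(k+1)}$ |
| $k=d_c$, that is, $\mathcal S_T=\mathcal S_1$ | $r_n$ | $r_n$ |

For $k\ge4$, our lower bound for the term $n^{-2/(k+1)}$ loses a factor $\sqrt{\log n}$. All other entries are sharp up to constants.

The first row includes two different single indices, which may be correlated and may load on the same variables. For fixed $d$ and $d_c$, and apart from the last row, increasing $d_1$ can only improve the rate.

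## 2. Related work and contribution.

Double slicing is due to Li, Wang and Chen (1999), who followed it by a kernel correction for censoring. Lu and Li (2011) and Nadkarni, Zhao and Kosorok (2011) also correct inverse regression for censoring. Xia, Zhang and Xu (2010) work with the conditional hazard.

For fixed $p$, Sun et al. (2019) and Zhao, Ma and Lu (2022) obtain root-$n$ estimators of $\mathcal S_T$. They smooth in $d$ dimensions and assume at least two derivatives. Sun et al. also give a variant without smoothing, which requires linearity and covariance conditions in every risk set. They note that these conditions can fail when censoring involves further directions. Zeng (2004) estimates the marginal survival function by smoothing over two working indices. For complete data, sparse minimax rates are given by Lin et al. (2021).

Our first contribution is the rate $r_n$ with no smoothness in the covariates when $k=0$. Robins and Ritov (1997) showed that marginal functionals cannot be estimated uniformly well when both the regression and the coarsening mechanism are unknown and arbitrarily rough. In our model their obstruction is present exactly when $k\ge1$.

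Our second contribution is the rate for Lipschitz links. It is parametric for $k\le3$, however large $d$ and $d_1$ are. Its exponent exceeds $1/(2+d_1)$ for every $k$. We know of no earlier result in which $k$ determines the rate.

Several ingredients have precedents.

- D'Amour and Franks (2021) observed that a linear score which makes two Gaussian indices conditionally uncorrelated removes confounding for all links. We obtain this decorrelation from a nonsingular kernel, and show how to learn the kernel.
- Alternating between a subspace and a kernel shape is the structural adaptation of Hristache et al. (2001).
- Proposition A.3 uses a telescoping variance argument of the kind found in correlation rounding; see Eldan (2020).
- Section 3.3 uses the higher-order expansions of Robins et al. (2008). Proposition A.5 uses the mixture method of Robins and Ritov (1997) and Robins et al. (2009).

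Section 3 constructs the estimators and Section 4 states the results. Sections 5 and 6 discuss computation and limitations. Proofs are in the Appendix.

## 3. Methodology.

Throughout, $X\sim N(0,\Sigma)$ with $\Sigma$ unknown, and $d,d_c,k$ are fixed and known. Fix slice endpoints $0=t_0<t_1<\dots<t_b=\tau$ with $b\ge d_1$. Split the sample into three equal parts, and write $\mathbb P_n$ for the average over the part in use.

### 3.1. *The double-slicing step.*

Consider the $2b$ indicators $\psi=1(t_{l-1}<Y\le t_l,\ \delta=j)$. For each, use the first part to compute the Dantzig selector (Candès and Tao (2007)), which minimizes $\|\theta\|_1$ subject to
$$\|\mathbb P_nX(\psi-X^\top\theta)\|_\infty\le\lambda,\qquad \lambda\asymp\sqrt{\log p/n}.$$
Let $\hat\Gamma$ hold the $d_1$ leading left singular vectors of the matrix of solutions. With $\hat\Sigma=\mathbb P_nXX^\top$ from the second part, put
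$$\hat G=\hat\Gamma(\hat\Gamma^\top\hat\Sigma\hat\Gamma)^{-1/2},\qquad V=\hat G^\top X .$$

The vector $V$ is nearly standard normal. In its coordinates, $\mathcal S_T$ and $\mathcal S_C$ correspond to subspaces $\mathcal B_T$ and $\mathcal B_C$ of $\mathbb R^{d_1}$, with orthogonal projections $P_T$ and $P_C$ (Proposition A.1). We estimate these from the third part, and report $\hat{\mathcal S}_T=\hat G\hat{\mathcal B}_T$ and $\hat{\mathcal S}_C=\hat G\hat{\mathcal B}_C$.

### 3.2. *Kaplan–Meier estimation with a fixed bandwidth when $k=0$.*

Let $\varphi_A$ be the $N(0,A)$ density. The weight $w_{v,A}=\varphi_A(V-v)/\varphi_I(V)$ turns a standard normal $V$ into an $N(v,A)$ vector. Define the weighted Kaplan–Meier estimator, in exponential form, by
$$\hat Q(t\mid v,A)=\exp\Big\{-\int_0^t\frac{d\,\mathbb P_n\{w_{v,A}\,\delta\,1(Y\le s)\}}{\mathbb P_n\{w_{v,A}1(Y\ge s)\}}\Big\}.\tag{3.1}$$

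Since $k=0$, orthonormal bases of $\mathcal B_T$ and $\mathcal B_C$ together form an invertible matrix $B$, with $BB^\top=P_T+P_C$. The identity $B^\top(BB^\top)^{-1}B=I$ shows that, for any $a>0$,
$$A^*=2a(P_T+P_C)^{-1}\quad\text{satisfies}\quad P_TA^*P_C=0.\tag{3.2}$$
Under $N(v,A^*)$ the two sets of indices are therefore independent. Up to the error of the first step, so are $T$ and $C$. A kernel of the right shape thus removes the censoring bias at every bandwidth.

The shape $A^*$ is unknown, and we find it by iteration. Fix small constants $a,\gamma>0$ and a large integer $J$. Let $\mathcal A=\{A:aI\preceq A\preceq I/4\}$. For $A\in\mathcal A$, put $A_j=\gamma^jA$ and
$$\hat\Psi_T(t;A)=\frac1J\sum_{j=1}^J\int\binom{1}{(I-A_j)^{-1}v}\hat Q(t\mid v,A_j)\,\varphi_{I-A_j}(v)\,dv.\tag{3.3}$$
This estimates $\Psi_T(t)=E\{(1,V^\top)^\top1(T>t)\}$. Define $\hat\Psi_C$ by replacing $\delta$ with $1-\delta$.

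Let $\hat{\mathcal B}_T$ be the leading $d$-dimensional left singular space of the matrix formed by the last $d_1$ coordinates of $\hat\Psi_T(t_l;A)$, $1\le l\le b$. Define $\hat{\mathcal B}_C$ likewise. With the corresponding projections, update $A$ to
$$A^+=2a(\hat P_T+\hat P_C)^{-1},\tag{3.4}$$
provided this matrix exists and lies in $\mathcal A$. Otherwise keep $A$.

Start at $A=aI$, make $\lceil\log_2n\rceil$ updates, and compute the estimates at the final $A$. The first coordinate of (3.3) is our estimator $\hat Q(t)$ of $P(T>t)$.

REMARK 3.1. At a single bandwidth, the bias caused by a wrong shape is of order $\|A-A^*\|$, with a constant that need not be small. However, a bounded function cannot vary substantially at every scale. Averaging over $J$ scales gains a factor $J^{-1/2}$, so each update halves the error until the noise level is reached. None of $a,\gamma,J$ depends on $n$.

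### 3.3. *Smoothing along the intersection when $0<k<d_c$.*

Call $B=(B_0,B_1,B_2)$ a *true frame* if $B_0$, $(B_0,B_1)$ and $(B_0,B_2)$ are orthonormal bases of $\mathcal B_T\cap\mathcal B_C$, $\mathcal B_T$ and $\mathcal B_C$.

Fix a small constant $\sigma>0$, and let $e$ be uniform on $\{0\}^k\times[0,1]^{d_1-k}$. For any invertible $B$, let $H_B(t\mid v)$ and $N_B(t\mid v)$ be the averages over $e$ of
$$P(Y\ge t\mid V=v+\sigma B^{-\top}e)\quad\text{and}\quad P(Y\le t,\delta=1\mid V=v+\sigma B^{-\top}e).$$
Enumerate the rational translates and dilates of a smooth nonnegative bump function on $\mathbb R^{d_1}$ as $\phi_1,\phi_2,\ldots$. For a large constant $m$, our target is the $d_1\times mb$ matrix
$$\tilde U_T(B)=\Big(\int\nabla\phi_i(v)\int_0^{t_l}\frac{N_B(ds\mid v)}{H_B(s\mid v)}\,dv\Big)_{i\le m,\ l\le b}.\tag{3.5}$$

Write $(Z,W)=B^\top V$ with $Z\in\mathbb R^k$. Rescale $Z$ so that the supports of the $\phi_i$ lie over $[0,1]^k$, and rescale time so that $t_l=1$. Let $f$ be the density of $(Z,W)$ when $V\sim N(0,I)$. For fixed $y$, put
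$$w=\sigma^{k-d_1}1\{Z\in[0,1]^k,\ W\in y+[0,\sigma]^{d_1-k}\}/f(Z,W).$$
Let $H(s,z)$ and $N(s,z)$ denote $H_B$ and $N_B$ at the point with coordinates $(z,y)$. For standard normal $V$,
$$E\{w1(Z\in dz,Y\ge s)\}=H(s,z)\,dz,\qquad E\{w\delta1(Z\in dz,Y\le s)\}=N(s,z)\,dz.\tag{3.6}$$
Each entry of (3.5) is an integral, over a bounded set of $y$, of a functional
$$\vartheta=\int_{[0,1]^k}\phi(z)\int_0^1\frac{N(ds,z)}{H(s,z)}\,dz$$
with $\phi$ bounded and Lipschitz.

To estimate $\vartheta$ we may assume $k\ge3$, by appending independent uniform coordinates to $Z$. Put $\epsilon=n^{-2/(k+1)}$. All bandwidths below are rounded down to powers of two. Let
$$\hat H_h(\mathcal I,z)=h^{-k}\,\mathbb P_n[w\,1\{Y\in\mathcal I,\ Z\text{ is in the dyadic cube of side }h\text{ containing }z\}].$$
Divide the data into five subsamples, and compute the following from the first four.

- The pilot $\tilde H(s,z)$ is $\hat H_{\tilde h}([s,\infty),z)$ clipped to $[1/L,1]$. Here $\tilde h=n^{-1/(k+2)}$ and $L$ is the constant of Section 4.
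- $\hat H'$ and $\hat H''$ are independent copies of $\hat H_{h'}([s,\infty),z)$, with $h'=n^{-1/k}$.
- The last estimator matches covariates more closely for times that are closer:
$$\hat H_*(s,z)=\sum_{l=0}^{\lceil\log_2(1/\epsilon)\rceil}\ \sum_{(\mathcal I^-,\mathcal I^+)\in\mathcal D_l}1(s\in\mathcal I^-)\hat H_{h_l}(\mathcal I^+,z),\qquad h_l=\epsilon^{3/5}2^{-2l/5}.$$

Here $\mathcal D_0=\{([0,1),[1,\infty))\}$. For $l\ge1$, $\mathcal D_l$ consists of the pairs of left and right halves of the dyadic subintervals of $[0,1)$ of length $2^{1-l}$. On the fifth subsample, set
$$\hat\vartheta=\mathbb P_n\{w\delta1(Y<1)\phi(Z)\hat R(Y,Z)\},\qquad \hat R=\frac1{\tilde H}\Big\{2-\frac{\hat H_*}{\tilde H}+\Big(1-\frac{\hat H'}{\tilde H}\Big)\Big(1-\frac{\hat H''}{\tilde H}\Big)\Big\}.\tag{3.7}$$

Integrating over $y$ gives an estimate of (3.5), whose leading $d$-dimensional left singular space is $\hat{\mathcal B}_T$. Define $\hat{\mathcal B}_C$ likewise. In the next frame, $B_0$ holds the $k$ leading eigenvectors of $\hat P_T+\hat P_C$. The blocks $B_1$ and $B_2$ hold the $d-k$ and $d_c-k$ leading eigenvectors of $\hat P_T-B_0B_0^\top$ and $\hat P_C-B_0B_0^\top$. We accept this frame if $\|B^{-1}\|\le K_0$, a large constant.

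Start at $B=I$ and run $i^*=\lceil\frac12\log_2n\rceil$ rounds. Round $i$ uses a fresh fraction $2^{i-i^*-1}$ of the third part, with bandwidths set for that sample size.

## 4. Theoretical results.

Write $D(\mathcal S,\mathcal S')=\|P_{\mathcal S}-P_{\mathcal S'}\|_F$. Define the kernel matrices
$$M_T=\Sigma^{-1}\big(E\{X1(T>t_l)\}\big)_{l\le b},\qquad M_C=\Sigma^{-1}\big(E\{X1(C>t_l)\}\big)_{l\le b},\qquad M_1=\Sigma^{-1}\big(E(X\psi)\big)_\psi,$$
where $\psi$ runs over the $2b$ slice indicators. By normality, their columns lie in $\mathcal S_T$, $\mathcal S_C$ and $\mathcal S_1$. Fix $L>1$ and consider these conditions.

(A1) $X\sim N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[1/L,L]$. Also $T\perp\!\!\!\perp C\mid X$, and $\mathcal S_1$ has at most $q$ active variables.

(A2) Given $X=x$, $T$ and $C$ have no atoms in $[0,\tau]$, and $Q(\tau\mid x)S(\tau\mid x)\ge1/L$.

(A3) The $d$th, $d_c$th and $d_1$th singular values of $M_T$, $M_C$ and $M_1$, respectively, are at least $1/L$.

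(A4) The nonzero principal angles between $\mathcal S_T$ and $\mathcal S_C$ are at least $1/L$.

(A5) $Q$ and $S$ are $L$-Lipschitz on $[0,\tau]\times\mathbb R^p$.

Condition (A2) is positivity, and (A3) is a quantitative coverage condition. Condition (A4) keeps the model away from models with larger $k$. Let $\mathcal P$ be the class of laws with dimensions $(d,d_c,k)$ that satisfy (A1)–(A4). In this class the links need only be measurable in $x$. Let $\mathcal P_{\rm Lip}$ be the subclass satisfying (A5).

In the theorems, constants depend only on $L$, the dimensions and the slices, and also on $\alpha$ where indicated. The tuning constants are chosen as in the Appendix.

### 4.1. *No shared direction.*

THEOREM 4.1. *Let $k=0$ and $0<\alpha<1$. There are $c_\alpha,K_\alpha>0$ such that, if $r_n\le c_\alpha$, then under every $P\in\mathcal P$ the estimators of Section 3.2 satisfy, with probability at least $1-\alpha$,*
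$$D(\hat{\mathcal S}_T,\mathcal S_T)+D(\hat{\mathcal S}_C,\mathcal S_C)\le K_\alpha r_n,$$
$$\sup_{t\le\tau}|\hat Q(t)-P(T>t)|\le K_\alpha(n^{-1/2}+r_n^2).$$

Thus separating survival from censoring costs only a constant factor over double slicing. The error of the first step enters the survival curve only through its square.

### 4.2. *Shared directions.*

If $k=d_c$, then $\mathcal S_T=\mathcal S_1$, and the span of $\hat\Gamma$ attains the rate $r_n$ by Proposition A.1. The next theorem covers the remaining case.

THEOREM 4.2. *Let $0<k<d_c$ and $0<\alpha<1$. There are $c_\alpha,K_\alpha>0$ such that, if $r_n\le c_\alpha$, then under every $P\in\mathcal P_{\rm Lip}$ the estimator of Section 3.3 satisfies, with probability at least $1-\alpha$,*
$$D(\hat{\mathcal S}_T,\mathcal S_T)\le K_\alpha\big(r_n+n^{-2/(k+1)}\big).$$

### 4.3. *Lower bounds.*

THEOREM 4.3. *Let $L$ and $n$ be sufficiently large, and let $d_1\le q\le p$. There is $c>0$ such that, for any estimator, each inequality below has probability at least $c$ under some law in the stated class with $\Sigma=I$.*

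(i) *If $2d_1\le q\le\sqrt p$ and $r_n\le1$: $\ D(\hat{\mathcal S}_T,\mathcal S_T)\ge cr_n$, in $\mathcal P_{\rm Lip}$.*

(ii) *If $0<k<d_c$: $\ D(\hat{\mathcal S}_T,\mathcal S_T)\ge c$, in $\mathcal P$.*

(iii) *If $0<k<d_c$: $\ D(\hat{\mathcal S}_T,\mathcal S_T)\ge c\,n^{-2/(k+1)}/\sqrt{\log n}$, in $\mathcal P_{\rm Lip}$.*

(iv) *If $k\ge1$: $\ |\hat Q(\tau)-P(T>\tau)|\ge c$, in $\mathcal P$.*

*Parts (ii)–(iv) hold even if $\mathcal S_1$ is known.*

REMARK 4.1. If $T$ were observed, the method of Section 3.1 would estimate $\mathcal S_T$ at rate $r_n$ throughout $\mathcal P$. Parts (ii) and (iii) are therefore effects of censoring alone.

For $k>3$, the bound in (iii) is also slower than the rate $n^{-4/(k+4)}$ of Robins et al. (2009) for missing data with $k$ covariates and Lipschitz nuisance functions. The reason is that $Q$ and $S$ can oscillate out of phase in time. Ying (2023) discusses the related difficulty of bounding Stieltjes remainder terms.

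## 5. Computation.

**Algorithm 1** Estimation of $\mathcal S_T$

1. Solve the $2b$ linear programs of Section 3.1 and form $V$.
2. If $k=d_c$, return the span of $\hat\Gamma$.
3. If $k=0$, iterate (3.3) and (3.4). Otherwise iterate (3.7) and the frame update.
4. Return $\hat G\hat{\mathcal B}_T$.

Steps 2 and 3 do not involve $p$. The iteration takes $O(\log n)$ rounds, each consisting of integrals and eigendecompositions in dimension at most $d_1$. It needs no good starting value and no nonconvex optimization.

## 6. Concluding remarks.

The cost of passing from the joint central subspace to that of the survival time is set by the directions that survival and censoring share. When they share none, neither link has to be smooth or even estimated.

Our conditions and those of Ding, Qian and Wang (2020) are not nested. We assume Gaussian covariates, coverage for $C$ and the angle condition, and (A5) includes bounded conditional densities. They work under a linearity condition with compactly supported covariates.

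We treat the dimensions as known. Our bound on the constant in Theorem 4.1 grows exponentially with $J$, and we have not studied numerical performance. We do not claim that the term $r_n^2$ in Theorem 4.1 is optimal, and the logarithmic gap for $k\ge4$ remains open.

## APPENDIX: PROPOSITIONS AND PROOFS

The positive constants $c,K$ depend only on $L$, the dimensions and the slices. A constant $K'$ may also depend on $\alpha$, $J$ and $\sigma$. In the upper bounds, $n$ denotes the size of one part of the sample, and $r_n$ is as small as needed in terms of all these constants.

We use the Davis–Kahan–Wedin bound: a perturbation of norm $\Delta$ moves a leading singular space by at most $K\Delta$ divided by the spectral gap. Unless indicated otherwise, suprema in $t$ are over $[0,\tau]$.

### A.1. *Reduction to $d_1$ dimensions.*

PROPOSITION A.1. *Let $P\in\mathcal P$. With probability at least $1-\alpha/2$ over the first two parts, $D(\operatorname{span}\hat\Gamma,\mathcal S_1)\le r:=K'r_n$, and there is a law $P^\circ$ with the following properties. It has the same links as $P$, and $\chi^2(P,P^\circ)\le K'/n$. Under it, $X$ is centered Gaussian with covariance eigenvalues in $[1/(2L),2L]$, and:*

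(R1) *$V\sim N(0,I)$ and $X=\Pi^\top V+X^\perp$, where $\|\Pi\|\le K$ and $X^\perp$ is independent of $V$. For $\theta\in\mathcal S_1$, $\operatorname{var}(\theta^\top X^\perp)\le Kr^2\|\theta\|^2$ and $\|\Pi\theta\|\ge c\|\theta\|$.*

(R2) *The spaces $\mathcal B_T=\Pi\mathcal S_T$ and $\mathcal B_C=\Pi\mathcal S_C$ span $\mathbb R^{d_1}$ and meet in dimension $k$. Their nonzero principal angles are at least $c$. For every $d$-dimensional $\mathcal B$, $D(\hat G\mathcal B,\mathcal S_T)\le K\{D(\mathcal B,\mathcal B_T)+r\}$.*

(R3) *The matrix $U_T=(E\{V1(T>t_l)\})_{l\le b}$ has column space $\mathcal B_T$ and $d$th singular value at least $c$.*

*The corresponding statements hold for $C$.*

PROOF. Let $\theta=\Sigma^{-1}E(X\psi)$ be a column of $M_1$. It is $q$-sparse and $\theta^\top\Sigma\theta\le1$. The variables $X_j(\psi-X^\top\theta)$ are centered and uniformly subexponential. By Bernstein's inequality, $\theta$ is feasible with probability as close to one as desired, once the constant in $\lambda$ is large.

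On that event, $u=\hat\theta-\theta$ satisfies $\|u\|_1\le2\sqrt q\|u\|$ and $\mathbb P_n(u^\top X)^2\le2\lambda\|u\|_1$. Theorem 1 of Raskutti, Wainwright and Yu (2010) gives, with probability at least $1-Ke^{-cn}$ and for all $u$,
$$\{\mathbb P_n(u^\top X)^2\}^{1/2}\ge\tfrac14\|\Sigma^{1/2}u\|-9\sqrt{L\log p/n}\,\|u\|_1 .$$
Hence $\|u\|\le K'r_n$, and (A3) gives the bound for $\hat\Gamma$.

The second part is independent of $\hat\Gamma$. So, with the required probability, $\Sigma_V=\hat G^\top\Sigma\hat G$ is within $K'n^{-1/2}$ of $I$, and the singular values of $\hat G$ lie in $[c,K]$. Set $dP^\circ/dP=\varphi_I(V)/\varphi_{\Sigma_V}(V)$. Then
$$1+\chi^2(P,P^\circ)=\det\{I-(\Sigma_V-I)^2\}^{-1/2}\le1+K'/n .$$
Under $P^\circ$, $X$ has precision matrix $(\Sigma^\circ)^{-1}=\Sigma^{-1}+\hat G(I-\Sigma_V^{-1})\hat G^\top$, and $V\sim N(0,I)$. Regressing $X$ on $V$ gives $\Pi=\hat G^\top\Sigma^\circ$.

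For $\theta\in\mathcal S_1$, the residual $\theta^\top X^\perp=(\theta-\hat G\Pi\theta)^\top X$ has variance at most that of $(\theta-\hat\Gamma\hat\Gamma^\top\theta)^\top X$. This is at most $2Lr^2\|\theta\|^2$. Consequently $\|\theta-\hat G\Pi\theta\|\le2Lr\|\theta\|$, which gives (R1) and the last claim of (R2).

The sine of the smallest nonzero principal angle is the infimum of $\operatorname{dist}(x,\mathcal S_C)/\operatorname{dist}(x,\mathcal S_T\cap\mathcal S_C)$ over $x\in\mathcal S_T\setminus\mathcal S_C$. The map $\Pi$ changes this ratio by a bounded factor, which proves (R2).

Finally, $U_T=\Pi M_T^\circ$, where $M_T^\circ$ is the kernel matrix under $P^\circ$. Its columns lie in $\mathcal S_T$, and $\|M_T^\circ-M_T\|\le K'n^{-1/2}$ by the $\chi^2$ bound. This proves (R3). ∎

By Cauchy–Schwarz, $P^n(\mathcal E)\le K'\{(P^\circ)^n(\mathcal E)\}^{1/2}$ for every event $\mathcal E$ of the third part. Likewise $|P(T>t)-P^\circ(T>t)|\le K'n^{-1/2}$. It therefore suffices to prove Theorems 4.1 and 4.2 under $P^\circ$, with arbitrarily small fixed error probability. We work under $P^\circ$ in Sections A.2 and A.3.

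PROPOSITION A.2. *Let $H(t)=P(Y\ge t)$ and $N(t)=P(Y\le t,\delta=1)$ for a law with $H(\tau)\ge1/L$. Let $H_1,N_1$ be the same functions for another finite measure, each within $\Delta$ of $H,N$ on $[0,\tau]$. Put $\Lambda=\int dN/H$ and $\Lambda_1=\int dN_1/H_1$. If $\Delta\le1$ and $H_1(\tau)\ge1/(2L)$, then $\sup_t|\Lambda_1-\Lambda|\le K\Delta$. In all cases, $\sup_t|e^{-\Lambda_1}-e^{-\Lambda}|\le K\Delta$.*

PROOF. Write $\Lambda_1-\Lambda=\int(1/H_1-1/H)\,dN_1+\int d(N_1-N)/H$. Bound the first term directly. Integrate the second by parts, using that $1/H$ is monotone and bounded. The last claim follows if $\Delta\le1/(2L)$, and is trivial otherwise. ∎

### A.2. *Proof of Theorem 4.1.*

By (R2), we can choose $a$ so that $P_T+P_C\succeq16aI$. Then $A^*\in\mathcal A$.

Given $A_j$, introduce an auxiliary vector $\nu_j\sim N(0,I-A_j)$ with $V\mid\nu_j\sim N(\nu_j,A_j)$. Take it independent of $(X,T,C)$ given $V$. Weighting by $w_{v,A_j}$ is then the same as conditioning on $\nu_j=v$. Let $Q_j^*(t\mid v)$ be (3.1) at $A_j$, with expectations in place of sample averages.

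PROPOSITION A.3. *There is $\gamma\in(0,1)$, not depending on $J$, such that for every $J$, all sufficiently small $r$ and all $A\in\mathcal A$,*
$$\frac1J\sum_{j=1}^JE\Big\{(1+\|\nu_j\|)\sup_t\big|Q_j^*(t\mid\nu_j)-P(T>t\mid\nu_j)\big|\Big\}\le\frac K{\sqrt J}\big(\|A-A^*\|+\gamma^{-J}r^2\big).$$

PROOF. Let $\Gamma_T,\Gamma_C$ be orthonormal bases of $\mathcal S_T,\mathcal S_C$. Regard $Q$ and $S$ as functions of $Z_T=\Gamma_T^\top X$ and $Z_C=\Gamma_C^\top X$. By (A4) and (R1), the square matrix $G=(G_T,G_C)=\Pi(\Gamma_T,\Gamma_C)$ has singular values in $[c,K]$. We can write
$$Z_T=G_T^\top\nu_j+\xi,\qquad Z_C=\omega+\zeta,\qquad\omega=G_C^\top\nu_j .$$
Here $(\xi,\zeta)$ is centered Gaussian and independent of $\nu_j$, with covariance $\Xi_j=\gamma^jG^\top AG+R$. The matrix $R\succeq0$ does not depend on $j$, and $\|R\|\le Kr^2$.

Take $r$ so small that $R\preceq\gamma^{J+1}G^\top AG$ for all $A\in\mathcal A$. For $j\le J+1$, the condition number of $\Xi_j$ is then bounded independently of $\gamma$ and $J$. So the largest canonical correlation $\rho_j$ between $\xi$ and $\zeta$ is at most a constant $\rho_0\in(0,1)$. By (3.2), also
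$$\rho_j\le\rho:=K(\|A-A^*\|+\gamma^{-J}r^2).$$
Choose $\gamma=(1-\rho_0^2)/2$. The covariances $\Omega_j=\operatorname{cov}(\zeta)$ then satisfy
$$\Omega_{j+1}\preceq2\gamma^{j+1}G_C^\top AG_C\preceq(1-\rho_0^2)\Omega_j,\qquad j\le J.\tag{A.1}$$

*Step 1: the bias at one location.* Condition on $\nu=\nu_j$. Let $\bar Q=1-\bar F$ and $\bar S$ be the conditional survival functions of $T$ and $C$. Put
$$g_j(t)=E\{S(t\mid Z_C)\mid\omega,\xi\}-\bar S(t),\qquad\bar g_j(t)=E\{|g_j(t)|\mid\omega\}.$$
Both are functions of $(t,\omega,\xi)$. Given $(\nu,\xi)$, the times $T$ and $C$ are independent. Hence the functions $H,N$ of the law given $\nu$ satisfy
$$N(dt)=\bar S(t)\bar F(dt)+E\{g_j(T)1(T\in dt)\mid\nu\},\qquad|H(t)-\bar Q(t)\bar S(t)|\le\bar g_j(t).$$
We have $H,\bar Q\ge1/L$ and
$$\frac{dN}H-\frac{d\bar F}{\bar Q}=\frac{dN-\bar S\,d\bar F}H+\frac{\bar Q\bar S-H}{H\bar Q}\,d\bar F .$$
Since $\bar Q$ is continuous, $\bar Q=\exp(-\int d\bar F/\bar Q)$. Therefore
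$$\sup_t|Q_j^*(t\mid\nu)-\bar Q(t)|\le L^2E\big[\{|g_j(T)|+\bar g_j(T)\}1(T\le\tau)\mid\nu\big].\tag{A.2}$$

*Step 2: replacing $T$ by an independent copy.* We have
$$\operatorname{cov}(Z_T\mid\omega,\xi)=\operatorname{cov}(G_T^\top\nu\mid G_C^\top\nu)\succeq cI,$$
because $G^\top(I-A_j)G\succeq cI$. Also $\operatorname{cov}(Z_T)\preceq2LI$. So the canonical correlations $\varrho_i$ between $Z_T$ and $(\omega,\xi)$ are at most a constant $\varrho<1$, uniformly in $j$.

Let $\ell$ be the density of their joint law with respect to the product of the two marginals. In canonical coordinates, for $1<s<1/\varrho$,
$$E\ell^s=\prod_i(1-\varrho_i^2)^{-s/2}(1-s^2\varrho_i^2)^{-1/2}.$$
Hölder's inequality gives $E\{(1+\|\nu\|)^2\ell\}\le K$.

Given $Z_T$, the time $T$ is independent of $(\omega,\xi)$. Thus weighting by $1/\ell$ makes $T$ independent of $(\omega,\xi)$ and preserves both marginals. By Cauchy–Schwarz,
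$$E\{(1+\|\nu\|)|g_j(T)|1(T\le\tau)\}\le K\Big\{\int_0^\tau Eg_j(t)^2\,P(T\in dt)\Big\}^{1/2}.\tag{A.3}$$
The same bound holds with $\bar g_j$ on the left, since $E\bar g_j(t)^2\le Eg_j(t)^2$.

*Step 3: summing over scales.* Fix $t$, and put $f=S(t\mid\cdot)$ and $\Sigma_C=\operatorname{cov}(Z_C)$. For $0\prec\Omega\preceq\Sigma_C$, define
$$\Phi(\Omega)=E\{(f*\varphi_\Omega)(\eta)^2\},\qquad\eta\sim N(0,\Sigma_C-\Omega).$$
Then $0\le\Phi\le1$. By Jensen's inequality, $\Phi$ is decreasing in the positive semidefinite order. Expanding $f(\eta+\Omega^{1/2}\,\cdot)$ in Hermite polynomials shows that $x\mapsto\Phi((1-x)\Omega)$ is a power series with nonnegative coefficients. It is therefore convex on $[0,1)$.

Now $Eg_j(t)^2=\Phi(\operatorname{cov}(\zeta\mid\xi))-\Phi(\Omega_j)$, and $\operatorname{cov}(\zeta\mid\xi)\succeq(1-\rho_j^2)\Omega_j$. Monotonicity, convexity and (A.1) give
$$Eg_j(t)^2\le\frac{\rho_j^2}{\rho_0^2}\big\{\Phi((1-\rho_0^2)\Omega_j)-\Phi(\Omega_j)\big\}\le\frac{\rho^2}{\rho_0^2}\{\Phi(\Omega_{j+1})-\Phi(\Omega_j)\}.$$
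The sum over $j$ telescopes, so $\sum_jEg_j(t)^2\le\rho^2/\rho_0^2$ for every $t$. Combine this with (A.2), (A.3) and Cauchy–Schwarz in $j$. ∎

We next bound the sampling error. Let $\Delta(v)$ be the supremum of $|(\mathbb P_n-E)w_{v,A'}\psi|$ over $\gamma^JaI\preceq A'\preceq I/4$, over $t$, and over
$$\psi\in\{1(Y\ge t),\ \delta1(Y\le t),\ (1-\delta)1(Y\le t)\}.$$
These functions are exponentials of quadratic polynomials in $V$, multiplied by indicators from a VC class. They form a VC-subgraph class whose index does not depend on $v$. An envelope is $K'\exp(\|V\|^2/2-2\|V-v\|^2)$, which has second moment $K'e^{4\|v\|^2/7}$.

For such a class, the expected supremum is at most a constant times $n^{-1/2}$ times the $L^2$ norm of the envelope (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1). Thus $E\Delta(v)\le K'n^{-1/2}e^{2\|v\|^2/7}$, and
$$\Delta_n:=\int(1+\|v\|)e^{-\|v\|^2/2}\Delta(v)\,dv\quad\text{satisfies}\quad E\Delta_n\le K'n^{-1/2}.$$

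Since $E(\nu_j\mid V)=(I-A_j)V$, replacing $\hat Q(t\mid v,A_j)$ by $P(T>t\mid\nu_j=v)$ in (3.3) gives exactly $\Psi_T(t)$. All the arguments above are symmetric in $T$ and $C$, because ties in $[0,\tau]$ have probability zero.

Let $\mathrm{err}(A)$ be the larger of the uniform errors of $\hat\Psi_T(\cdot;A)$ and $\hat\Psi_C(\cdot;A)$. Note that $\varphi_{I-A_j}(v)\le Ke^{-\|v\|^2/2}$. Propositions A.2 and A.3 give, simultaneously for all $A\in\mathcal A$,
$$\mathrm{err}(A)\le K_1J^{-1/2}\|A-A^*\|+K'(r^2+\Delta_n).$$
By (R3), there are $c_2,K_2$ with the following property. If $\mathrm{err}(A)\le c_2$, the update (3.4) is accepted, and both subspace errors and $\|A^+-A^*\|$ are at most $K_2\,\mathrm{err}(A)$.

The constants $K_1,c_2,K_2$ do not depend on $J$. Choose $J$ with $K_1J^{-1/2}\le\min\{c_2,1/(2K_2)\}$. Recall that $\|A-A^*\|\le1/4$. On the event $K'(r^2+\Delta_n)\le c_2/2$, we thus have $\mathrm{err}(A)\le c_2$ throughout $\mathcal A$, and
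$$\mathrm{err}(A^+)\le\tfrac12\mathrm{err}(A)+K'(r^2+\Delta_n).$$
The final error is at most $c_2/n+2K'(r^2+\Delta_n)$. Markov's inequality and (R2) complete the proof. ∎

### A.3. *Proof of Theorem 4.2.*

Write $\epsilon_n=\max\{n^{-1/2},n^{-2/(k+1)}\}$.

PROPOSITION A.4. *Suppose that (3.6) holds, $0\le w\le K'$ and $1/L\le H\le1$. Suppose also that $H$, $N$ and $\phi$ are bounded and Lipschitz in all their arguments, with constant $K'$. Then $E|\hat\vartheta-\vartheta|\le K'\epsilon_n$.*

PROOF. As in Section 3.3, assume $k\ge3$, so that $\epsilon_n=\epsilon$. Condition on the pilot, and put $x=1-H/\tilde H$.

*Bias.* We have $1/H=(1+x+x^2)/\tilde H+x^3/H$. Also $E\hat H'=E\hat H''=H+O(h')$. Hence
$$E\hat R-1/H=(H-E\hat H_*)/\tilde H^2+O(h'|x|+h'^2+|x|^3).$$
Before clipping, the pilot has bias $O(\tilde h)$ and fourth central moment $O\{(n\tilde h^k)^{-2}\}=O(\tilde h^4)$. So the remainder, integrated against $\phi(z)N(ds,z)\,dz$, has expected absolute value $O(h'\tilde h+\tilde h^3)$. This is $O(\epsilon)$, because
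$$\frac1k+\frac1{k+2}\ge\frac2{k+1}\quad\text{and}\quad\frac3{k+2}\ge\frac2{k+1}.$$

For a pair in $\mathcal D_l$, put
$$u(z)=\phi(z)\int_{\mathcal I^-}\tilde H(s,z)^{-2}N(ds,z),\qquad v(z)\,dz=E\{w1(Z\in dz,Y\in\mathcal I^+)\}.$$
Let $\bar u,\bar v$ be their averages over dyadic cubes of side $h_l$.

For fixed $s$, the intervals $\mathcal I^+$ with $s\in\mathcal I^-$ are disjoint. They cover $[s,\infty)$ except for an interval of length at most $\epsilon$. The linear term therefore contributes
$$O(\epsilon)+\sum_l\sum_{\mathcal D_l}\int u(v-\bar v)=O(\epsilon)+\sum_l\sum_{\mathcal D_l}\int(u-\bar u)(v-\bar v).$$
The function $v$ is Lipschitz. Since $h_l\le\tilde h$, the pilot is constant in $z$ on each cube of side $h_l$. It is also monotone in $s$. Integration by parts then shows that $u$ is $K'$-Lipschitz on each such cube. The double sum is thus at most
$$K'\sum_l2^lh_l^2\le K'\epsilon^{6/5}\sum_l2^{l/5}\le K'\epsilon .$$

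*Variance.* Given the pilot, (3.7) is a sum of U-statistics that take one observation from each of at most three independent samples. The variance of such a statistic is at most $K\sum_{\mathcal U}n^{-|\mathcal U|}m_{\mathcal U}$. Here $\mathcal U$ runs over nonempty sets of arguments, and $m_{\mathcal U}$ is the second moment of the conditional mean of the kernel given those arguments.

Under the measure $w\,dP$, $Z$ has a bounded density, and so does $(Y,Z)$ on $\{Y<1\}$. For the terms not involving $\hat H_*$, this gives $m_{\mathcal U}\le K'(h')^{-k(|\mathcal U|-1)}\le K'n^{|\mathcal U|-1}$.

For the term involving $\hat H_*$, the conditional means given one argument are at most $K'\sum_l2^{-l}$. Different levels have disjoint supports in the two time arguments. So the kernel has second moment at most
$$K'\sum_l2^{-l}h_l^{-k}\le K'\epsilon^{-3k/5}\sum_l2^{l(2k/5-1)}\le K'\epsilon^{1-k},$$
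where we used $k\ge3$. The total variance is at most $K'(n^{-1}+n^{-2}\epsilon^{1-k})\le K'\epsilon^2$. ∎

We now apply this to (3.5). By (A5) and integration by parts, $QS$ and $-\int_0^tS\,dQ$ are $K$-Lipschitz in $(t,x)$. These are the functions $H,N$ given $X=x$. By (R1), their counterparts given $V=v$ are $K$-Lipschitz in $(t,v)$, and within $Kr$ of their values at $x=\Pi^\top v$. Proposition A.4 therefore applies. From $n$ observations it estimates $\tilde U_T(B)$ with mean error at most $K'\epsilon_n$, uniformly over accepted frames.

By (R2), we can choose $K_0$ so that every true frame satisfies $\|B^{-1}\|\le K_0/2$. Let $\theta(B)\le K$ be the distance from the current frame $B$ to a nearest true frame $B^*$. Define
$$\bar Q(t\mid v)=E_e\,Q\{t\mid\Pi^\top(v+\sigma B^{*-\top}e)\},$$
and define $\bar S$ likewise.

In these averages, $Q$ and $S$ depend on disjoint blocks of coordinates of $e$, which are independent. So the averages of $QS$ and $-S\,dQ$ are $\bar Q\bar S$ and $-\bar S\,d\bar Q$. The resulting functions $H,N$ are within $K\{\sigma\theta(B)+r\}$ of $H_B,N_B$. Proposition A.2 gives
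$$\|\tilde U_T(B)-\bar U\|\le K\{\sigma\theta(B)+r\},\qquad\bar U=\Big(-\int\nabla\phi_i(v)\log\bar Q(t_l\mid v)\,dv\Big)_{i,l}.\tag{A.4}$$
The columns of $\bar U$ lie in $\mathcal B_T$, because $\bar Q$ depends only on $P_Tv$.

We claim that $m$ can be fixed, independently of $\sigma$, so that the $d$th singular value of $\bar U$ is at least $c$. Consider tuples $(u,f_1,\dots,f_b)$ in which $u$ is a unit vector, the $f_l:\mathbb R^{d_1}\to[1/L,1]$ are $K$-Lipschitz, and
$$\max_l|E\{u^\top Vf_l(V)\}|\ge c .$$
By Arzelà–Ascoli and dominated convergence, these tuples form a compact set under locally uniform convergence.

For each tuple, some integral $\int u^\top\nabla\phi_i\log f_l$ is nonzero. Otherwise every $f_l$ would be constant along $u$, and all the displayed expectations would vanish. By compactness, for some $m$ the maximum of the absolute values of these integrals over $i\le m$ and $l\le b$ is bounded below.

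For small $\sigma$ and $r$, (R3) shows that $(u,\bar Q(t_1\mid\cdot),\dots,\bar Q(t_b\mid\cdot))$ is such a tuple for every unit $u\in\mathcal B_T$. This proves the claim. The same reasoning applies to $C$.

Let $\Delta_i$ be the total estimation error of the two matrices (3.5) in round $i$, which has sample size $n_i$. Since each round uses fresh data,
$$E\Delta_i\le K'\epsilon_{n_i}\le K'2^{(i^*-i)/2}\epsilon_n .$$
Moreover $\sum_iE\Delta_i\le K'\epsilon_{n_1}\to0$, because $n_1\asymp\sqrt n$. So, with probability tending to one, all $\Delta_i$ are below any given constant.

Let $D_i$ be the sum of the two subspace errors after round $i$. Let $\theta_i$ be the value of $\theta(B)$ for the new frame, and let $\theta_0=\theta(I)$. By (A.4) and the claim,
$$D_i\le K(\sigma\theta_{i-1}+r+\Delta_i).$$
By (R2), the eigenvalue $2$ of $P_T+P_C$ has multiplicity $k$ and is separated from the others. Hence $\theta_i\le KD_i$.

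These constants $K$ do not depend on $\sigma$. For small $\sigma$, every update is therefore accepted, and $D_i\le D_{i-1}/2+K(r+\Delta_i)$ for $i\ge2$. It follows that
$$D_{i^*}\le K\Big(2^{-i^*}+r+\sum_i2^{i-i^*}\Delta_i\Big).$$
Here $2^{-i^*}\le n^{-1/2}$, and the sum has mean at most $K'\epsilon_n$. Markov's inequality and (R2) complete the proof. ∎

### A.4. *Proof of Theorem 4.3.*

In this section the constants do not depend on $L$. Take $\Sigma=I$, and put
$$\mathcal J_T=\{1,\dots,d\},\qquad\mathcal J_C=\{1,\dots,k\}\cup\{d+1,\dots,d_1\}.$$
Let $\pi_j$ be a nonzero smooth function with values in $[0,1]$ and support in $(t_{j-1},t_j)$. For a small constant $\mu>0$, the *base model* has hazards
$$\lambda_T(t\mid x)=1+\mu^2\sum_{j\in\mathcal J_T}\pi_j(t)^2\tanh x_j,\qquad\lambda_C(t\mid x)=1+\mu^2\sum_{j\in\mathcal J_C}\pi_j(t)^2\tanh x_j .$$

For $j\in\mathcal J_T$, the function $Q(t_j\mid x)$ depends only on $x_1,\dots,x_j$ and is strictly decreasing in $x_j$. So the submatrix of $M_T$ with rows and columns in $\mathcal J_T$ is triangular with nonzero diagonal. The same argument applies to $M_C$. It also applies to $(E\{X1(Y>t_j)\})_j$, which equals $M_1$ times a fixed matrix. Hence the base model lies in $\mathcal P_{\rm Lip}$ for large $L$.

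*Part (i).* In both hazards, replace $x_1$ by $\sqrt{1-\epsilon^2}\,x_1+\epsilon u^\top x$. Here $u$ is a unit vector with $q-d_1$ nonzero entries, none among the first $d_1$. Each such model is a rotation of the base model and lies in $\mathcal P_{\rm Lip}$.

The part of the conditional log-density of $(Y,\delta)$ that depends on $x_1$ is uniformly bounded and Lipschitz in $x_1$. Any two of these models therefore have Kullback–Leibler divergence at most $K\epsilon^2$.

The sparse Varshamov–Gilbert lemma supplies at least $\exp(cq\log p)$ vectors $u$ at mutual distance at least $c$. Their subspaces $\mathcal S_T$ are $c\epsilon$ apart. Fano's method (Tsybakov (2009), Theorem 2.5), with $\epsilon$ a small multiple of $r_n$, proves (i).

For the other parts, let $f$ be a function of $(x_j)_{j\in\mathcal J_C}$. Let $P_f$ be the model with hazards
$$\lambda_T+\mu^2\pi_1^2f\quad\text{and}\quad\lambda_C-\mu^2\pi_1^2f .$$
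Divergences below refer to the observed data.

PROPOSITION A.5. *Let $k\ge1$, $0<h,\eta\le1$ and $|f|\le2\eta$. There is a random law $P_\xi\in\mathcal P$, with the same $\mathcal S_T$, $\mathcal S_C$ and $P(T>\tau)$ as the base model, such that*
$$1+\chi^2(E_\xi P_\xi^n,P_f^n)\le\exp(Kn^2\eta h^k).$$
*If $\eta=h$ and $f$ is $2$-Lipschitz, then $P_\xi\in\mathcal P_{\rm Lip}$.*

PROOF. Let $\kappa(x)=\cos(\pi x/2)1(|x|\le1)$, so that $\sum_{j\in\mathbb Z}\kappa(x-j)^2=1$. Let $\xi_j$, $j\in\mathbb Z^{k+1}$, be independent and uniform on the complex unit circle. Define
$$\Upsilon(t,x)=e^{\mathrm it/\eta}\sum_j\xi_j\,\kappa(t/\eta-j_0)\prod_{l=1}^k\kappa(x_l/h-j_l),$$
$$u=\mu\eta\,\pi_1\operatorname{Re}\Upsilon,\qquad v=2\mu\,\pi_1f\operatorname{Im}\Upsilon .$$
Let $P_\xi$ have survival functions $Q(1+u)$ and $S(1+v)$, where $Q,S$ are those of the base model.

With a dot for the time derivative, $u,v,\dot u,\dot v$ are all bounded by a fixed multiple of $\mu$. For small $\mu$, these are therefore survival functions with hazards in $[1/2,2]$. They depend only on the coordinates in $\mathcal J_T$ and $\mathcal J_C$, respectively, since $\Upsilon$ uses only shared coordinates.

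They also agree with $Q,S$ at every $t_l$. So the verification of (A3) is unchanged, and $P_\xi\in\mathcal P$ has the stated subspaces and survival probability. If $\eta=h$ and $f$ is $2$-Lipschitz, then $u$ and $v$ are $K$-Lipschitz in $x$, which gives (A5).

Independence of the phases gives
$$E_\xi u=E_\xi v=E_\xi(uv)=0,\qquad E_\xi(\operatorname{Re}\dot\Upsilon\operatorname{Im}\Upsilon)=-1/(2\eta).$$
Hence $E_\xi(\dot uv)=-E_\xi(u\dot v)=-\mu^2\pi_1^2f$. The conditional subdensities of an observed failure and an observed censoring are
$$QS\{\lambda_T(1+u)-\dot u\}(1+v)\quad\text{and}\quad QS\{\lambda_C(1+v)-\dot v\}(1+u).$$
Their means are $QS(\lambda_T+\mu^2\pi_1^2f)$ and $QS(\lambda_C-\mu^2\pi_1^2f)$. Thus $E_\xi P_\xi=P_f$ exactly.

Write $dP_\xi/dP_f=1+g_\xi$, so that $|g_\xi|\le K$ and $E_\xi g_\xi=0$. Partition the values of $(Y,X_1,\dots,X_k)$ into grid cells $\mathcal C$ with sides $\eta,h,\dots,h$. For an independent copy $\xi'$, put $W_{\mathcal C}=\int_{\mathcal C}g_\xi g_{\xi'}\,dP_f$.

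Each $W_{\mathcal C}$ is centered and bounded by $KP_f(\mathcal C)$. It depends only on the phases at the corners of $\mathcal C$. The cells therefore fall into $2^{k+1}$ parity classes, within each of which the $W_{\mathcal C}$ are independent. Hölder's inequality across classes and Hoeffding's lemma within them give
$$1+\chi^2=E\Big(1+\sum_{\mathcal C}W_{\mathcal C}\Big)^n\le E\exp\Big(n\sum_{\mathcal C}W_{\mathcal C}\Big)\le\exp\Big\{Kn^2\sum_{\mathcal C}P_f(\mathcal C)^2\Big\}.$$
Since $P_f(\mathcal C)\le K\eta h^k$, the proposition follows. ∎

Suppose $n^2\eta h^k\le1$. Then $E_\xi P_\xi^n(\mathcal E)\le K\{P_f^n(\mathcal E)\}^{1/2}$ for every event $\mathcal E$. So the two error probabilities of any test between the mixture and $P_f^n$ have sum at least $c$. It remains to choose $f$ so that the targets differ.

*Part (ii).* Take
$$f(x)=\tanh(x_1\cos\epsilon+x_{d_1}\sin\epsilon)-\tanh x_1 .$$
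This is allowed because $1\in\mathcal J_T\cap\mathcal J_C$ and $d_1\in\mathcal J_C\setminus\mathcal J_T$. Under $P_f$, the first basis vector of $\mathcal S_T$ is rotated by the angle $\epsilon$ inside $\mathcal S_C$, and the kernel matrices move by $O(\epsilon)$.

For small $\epsilon$, the spaces $\mathcal S_C$ and $\mathcal S_1$, the dimension $k$ and the principal angles are unchanged. Thus $P_f\in\mathcal P_{\rm Lip}$, while $\mathcal S_T$ moves by $\sqrt2\sin\epsilon$. Take $\epsilon$ to be a small constant, $\eta=1$ and $h=n^{-2/k}$.

*Part (iii).* Use the same $f$, with $\eta=h=n^{-2/(k+1)}$ and $\epsilon=h/(2\sqrt{\log n})$. Apply Proposition A.5 to $f$ clipped to $[-2h,2h]$. Since $|f(x)|\le\epsilon(|x_1|+|x_{d_1}|)$, clipping changes $P_f^n$ by at most $4/n$ in total variation. The testing bound therefore holds for the unclipped $P_f$.

*Part (iv).* Take $f$ equal to a small constant $\epsilon$, with $\eta=1$ and $h=n^{-2/k}$. Then $P_f\in\mathcal P$, and $P(T>\tau)$ is multiplied by $\exp(-\epsilon\mu^2\int\pi_1^2)$.

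All the models in (ii)–(iv) have the same $\mathcal S_1$. ∎

## REFERENCES

CANDÈS, E. and TAO, T. (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35** 2313–2351.

D'AMOUR, A. and FRANKS, A. (2021). Deconfounding scores: Feature representations for causal effect estimation with weak overlap. arXiv:2104.05762.

DING, S., QIAN, W. and WANG, L. (2020). Double-slicing assisted sufficient dimension reduction for high-dimensional censored data. *Ann. Statist.* **48** 2132–2154.

ELDAN, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* **176** 737–755.

HRISTACHE, M., JUDITSKY, A., POLZEHL, J. and SPOKOINY, V. (2001). Structure adaptive approach for dimension reduction. *Ann. Statist.* **29** 1537–1566.

LI, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–342.

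LI, K.-C., WANG, J.-L. and CHEN, C.-H. (1999). Dimension reduction for censored regression data. *Ann. Statist.* **27** 1–23.

LIN, Q., LI, X., HUANG, D. and LIU, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49** 1–20.

LU, W. and LI, L. (2011). Sufficient dimension reduction for censored regression. *Biometrics* **67** 513–523.

NADKARNI, N. V., ZHAO, Y. and KOSOROK, M. R. (2011). Inverse regression estimation for censored data. *J. Amer. Statist. Assoc.* **106** 178–190.

RASKUTTI, G., WAINWRIGHT, M. J. and YU, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* **11** 2241–2259.

ROBINS, J., LI, L., TCHETGEN, E. and VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2** 335–421.

ROBINS, J. M. and RITOV, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16** 285–319.

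ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

SUN, Q., ZHU, R., WANG, T. and ZENG, D. (2019). Counting process-based dimension reduction methods for censored outcomes. *Biometrika* **106** 181–196.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

XIA, Y., ZHANG, D. and XU, J. (2010). Dimension reduction and semiparametric estimation of survival models. *J. Amer. Statist. Assoc.* **105** 278–290.

YING, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.

ZENG, D. (2004). Estimating marginal survival function by adjusting for dependent censoring using many covariates. *Ann. Statist.* **32** 1533–1555.

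ZHAO, G., MA, Y. and LU, W. (2022). Efficient estimation for dimension reduction with censored survival data. *Statist. Sinica* **32** 2359–2380.
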